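# Sharp Minimax Regret for Multiple-Play Bandits via Single-Arm Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant of the minimax regret when $m$ of $K$ Bernoulli arms are played in each of $T$ rounds. As $m$, $K/m$ and $mT/K$ grow, at arbitrary relative rates, the minimax regret is $(\kappa+o(1))\sqrt{mKT}$, where $\kappa=\max_{z>0}\log(1+z)/\sqrt{2z}\approx0.569$. The constant is attained by comparing each arm with a common known reward through a single-arm stopping rule. A two-point prior gives the matching lower bound. The result extends to rewards supported on $[0,1]$. We also show that the constant against an oblivious adversary is at least $1/\sqrt2$, and is exactly $1/\sqrt2$ when $T\log T=o(m)$.

## 1. Introduction

The multi-armed bandit (MAB) problem describes a decision maker who must learn about alternatives while using them. In its multiple-play form, she selects $m$ distinct arms out of $K$ in each of $T$ rounds and sees the reward of every selected arm. Her regret is the expected shortfall relative to the best fixed set of $m$ arms. A retailer displaying part of a large catalog faces this problem, since every slot used to test one product is withheld from another that is known to sell.

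The minimax regret has order $\sqrt{mKT}$ when $m$ is small relative to $K$. This order says little about how to explore, because very different policies attain it. For $m=1$, Liu, Wang, Kuhn and Wiesemann (2026) therefore build a policy from single-arm bandit (SAB) problems, in which an unknown arm competes with a known reward. They prove the bound $4.45\sqrt{KT}+10.75K$ and observe nearly minimax performance in two-arm experiments. Their work raises the following question.

> *What is the minimax regret, including its constant, and can single-arm stopping rules attain it?*

We answer both parts for bandits with many plays and many more arms. The minimax regret is asymptotic to $\kappa\sqrt{mKT}$, where
$$\kappa:=\max_{z>0}\frac{\log(1+z)}{\sqrt{2z}}=0.5690\ldots\tag{1}$$
To our knowledge, the leading constant was not previously known for this model.

The policy samples an arm until its cumulative reward falls a given tolerance below that of a known arm. It raises the tolerance in small steps and assigns a growing share of the plays to arms that have not stopped. The known reward determines how long this search takes. We choose it so that the search fills the horizon. A concavity argument then shows that no configuration of means is worse than one with two levels.

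Against an oblivious adversary, we obtain the constant $1/\sqrt2$, which is about 24% larger. The policy again uses a single-arm stopping rule. Its state starts from an exponential distribution, and its updates preserve an exponential bound on the density for every fixed reward sequence.

The results are asymptotic and require $m\to\infty$, so they do not determine the constant for $m=1$. The adversarial upper bound also requires $T\log T=o(m)$. The stochastic result has no such restriction.

Section 2 reviews related work. Section 3 studies the single-arm rule, and Section 4 turns it into a multi-armed search. Section 5 states and proves the two theorems. The appendix proves the supporting results.

## 2. Literature review

We first describe the sources of our constructions and then the available guarantees.

### 2.1. Policy construction.

Comparing each arm with a known reward goes back to Bradt, Johnson and Karlin (1956) and Gittins (1979). Whittle (1988) uses a common price to decouple multiple plays, and Brown and Smith (2020) prove asymptotic optimality of such policies for finite horizons. These works assume a prior or known dynamics.

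Our stopping rule is the reward-shortfall rule that Liu et al. (2026) use to cap their index. It is a one-sided sequential probability ratio test. Repeating such tests to find rare alternatives is a classical search method (Posner and Rumsey 1966, Zigangirov 1966). Tuning a rule to the empirical distribution of many parameters follows Robbins (1951).

The adversarial policy uses a potential of the type studied by Audibert, Bubeck and Lugosi (2014), with centered estimates as in Zimmert and Seldin (2021). Biased updates appear in Auer et al. (2002), and exponential initial perturbations in Kalai and Vempala (2005). We choose the bias so that the exponential density survives the sampling noise.

### 2.2. Optimality and regret guarantees.

Anantharam, Varaiya and Walrand (1987) determine the logarithmic regret of multiple-play bandits on a fixed instance. In the worst case, Audibert et al. (2014) obtain $2\sqrt{2mKT}$, even against an adversary. Lattimore et al. (2018) give a lower bound of the same order. Recent work on related models likewise concerns the order (Bacchiocchi, Cesari and Colomboni 2026, Ji et al. 2026).

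The leading constant is known for prediction with full information (Cesa-Bianchi et al. 1997). For two-armed bandits, Vogel (1960) and Bather (1983) bound it. Our lower bounds apply the change-of-measure inequality of Garivier, Ménard and Stoltz (2019) in each round, together with the constraint that exactly $m$ arms are played.

## 3. The Single-Armed Stopping Rule and Its Calibration

### 3.1. The reward-shortfall rule

Let $s_n$ count the successes in $n$ independent Bernoulli($p$) observations. For a known reward $v\in\mathbb R$ and a tolerance $\beta>0$, define
$$\tau:=\inf\{n\ge1:s_n-vn\le-\beta\}.$$
We call a run of this rule a *test*.

**Proposition 1.** *The stopping time satisfies:*

*(a) $\mathbb P(\tau<\infty)\le e^{-8\beta(p-v)_+}$.*

*(b) If $p<v$, then $\beta\le(v-p)\mathbb E\tau\le\beta+v$.*

*(c) If $p<v$ and $n\ge2\beta/(v-p)$, then $\mathbb P(\tau>n)\le e^{-n(v-p)^2/2}$.*

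Part (a) and the upper bound in (b) appear in Liu et al. (2026). By (b), an inferior arm loses about $\beta$ relative to the known reward, whatever its mean.

### 3.2. Calibration of the known reward

A *profile* is a pair $(\nu,\rho)$ of probability measures on $[-\infty,\infty]$. They will describe the rescaled means of all arms and of the $m$ best arms, respectively. Let $c_0:=\max\operatorname{supp}\nu$ and $b:=\kappa/2$. For real $c>c_0$ and $u>0$, define
$$
\begin{aligned}
M&:=\int\frac{\nu(d\theta)}{c-\theta},&
L(u)&:=\int e^{-8u(\theta-c)_+}\rho(d\theta),\\
\mathcal T&:=M\int_0^b\frac{du}{L(u)},&
H(u)&:=\int(\theta-c)_+e^{-8u(\theta-c)_+}\rho(d\theta).
\end{aligned}\tag{2}
$$
The integrands are extended continuously to $\pm\infty$.

To interpret these quantities, raise the tolerance of every test from $u$ to $u+du$. This requires sampling effort $M\,du$. A fraction $L(u)$ of the plays is available for testing, and the undiscovered best arms cause regret at rate $H(u)$. Reaching tolerance $b$ therefore takes time $\mathcal T$.

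**Proposition 2.** *Suppose that $c_0$ is finite and $\rho(\{\infty\})<1$. For every $\eta>0$, there is $c\ge c_0+\eta$ such that $\mathcal T\le1$, $(1-\mathcal T)(c-c_0)\le\eta$, and*
$$M\int_0^b\frac{H(u)}{L(u)}\,du+(1-\mathcal T)H(b)\le b.\tag{3}$$
*Moreover, $H/L$ is nonincreasing.*

Thus testing inferior arms costs at most $b$, and so does missing superior arms. Their sum is $\kappa$.

## 4. From Single-Armed Stopping Rules to a Multi-Armed Search

### 4.1. Model and scaling

The arms are independent and Bernoulli, with unknown means $\mathbf p\in[0,1]^K$. Write $p(A):=\sum_{i\in A}p_i$. Let $\Phi_k(U)$ be the largest sum of $k$ means in $U$, and put $\Phi_k:=\Phi_k([K])$. A policy selects sets $A_t$ of size $m$ using past observations and its own randomization. The minimax regret is
$$V(K,m,T):=\inf_\pi\sup_{\mathbf p}\mathbb E\sum_{t=1}^T\bigl(\Phi_m-p(A_t)\bigr).$$
Set $N:=mT/K$ and $S:=\sqrt{mKT}=K\sqrt N=mT/\sqrt N$. All limits are taken along sequences with
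$$m\to\infty,\qquad K/m\to\infty,\qquad N\to\infty.\tag{4}$$
The *cost* of a collection of rounds is the sum of $\Phi_m-p(A_t)$ over those rounds, divided by $S$. We write $o_P(1)$ for convergence to zero in probability. Each subroutine uses its own fresh observations and is interrupted at the horizon.

We use one published regret bound (Audibert et al. 2014, Theorem 3, with $2\sqrt2$ rounded up). For every arm set $U$, every $k\le|U|$ and every horizon $t$, there is a policy $\mathsf B(U,k,t)$ that plays $k$ arms of $U$ per round and has expected regret at most $3\sqrt{k|U|t}$ relative to $\Phi_k(U)$. Its selection in a uniformly random round therefore has expected gap at most $3\sqrt{k|U|/t}$. This policy will contribute only lower-order terms.

### 4.2. Anchoring and probing

We first locate the relevant range of means. Fix $\eta\in(0,1/100]$ and put
$$G:=\eta^{-3},\qquad w:=\lceil\eta m\rceil,\qquad t_0:=\lceil\eta^4T\rceil,\qquad n_1:=\lceil\sqrt{NT}\rceil.$$
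Run $\mathsf B([K],m,t_0)$, and let $A$ be its selection in a random round. Play $A$ for $n_1$ further rounds. Let $A^-$ consist of the $w$ members with the smallest sample means in these rounds. The *anchor* $a$ is the largest of those $w$ sample means.

Define $\theta_i:=\sqrt N(p_i-a)$. Call $(\mathbf p,a,A,A^-)$ an *anchored instance* if
$$\sqrt N(\Phi_m-p(A))\le Gm,\qquad
\sum_{i\in A^-}(\theta_i)_++\sum_{i\in A\setminus A^-}(-\theta_i)_+\le m(m/K)^{1/8}.\tag{5}$$

**Lemma 1.** *With probability at least $1-6\eta-o(1)$, uniformly in $\mathbf p$, this stage costs at most $\eta+o(1)$ and produces an anchored instance.*

Let $\tau_i(c,u)$ be the stopping time of arm $i$ with $v=a+c/\sqrt N$ and $\beta=u\sqrt N$. For fixed $c$ and $u$, Proposition 1 gives
$$
\begin{aligned}
\mathbb P(\tau_i<\infty)&\le e^{-8u(\theta_i-c)_+},\\
(c-\theta_i)\mathbb E\tau_i/N&=u+O(N^{-1/2})&&\text{if }\theta_i<c,\\
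\mathbb P(\tau_i>n)&\le e^{-n(c-\theta_i)^2/(2N)}&&\text{if }\theta_i<c,\ n\ge2uN/(c-\theta_i).
\end{aligned}\tag{6}
$$

To *probe* a set $P$ of at most $w$ arms, play $A$ with $P\setminus A$ replacing equally many members of $A^-\setminus P$. If we always probe as many unfinished tests as possible, then tests of total length $Z$ and maximal length $n$ finish within $Z/w+n$ rounds. By (5), probing for $sT$ rounds, with $n_i$ test pulls of arm $i$, costs at most
$$s(G+1+|c|)+\frac1{KN}\sum_i(c-\theta_i)_+n_i.\tag{7}$$

### 4.3. The profile of an instance

The profile of an anchored instance consists of the empirical distributions of $\theta_i$ over all arms and over the $m$ best arms. Fix a metric for weak convergence of profiles. The space of profiles is compact.

**Lemma 2.** *For every $\delta>0$, a probing procedure of cost $o_P(1)$ estimates the profile within distance $\delta$ with probability $1-o(1)$, uniformly over anchored instances.*

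The next lemma connects the tests with the quantities in (2).

**Lemma 3.** *Suppose that the profiles converge to $(\nu,\rho)$. Fix $0<\xi<c-c_0$, $u>0$ and $\Lambda\ge2u/\xi$. Put $\omega:=(1+2/\xi^2)e^{-\Lambda\xi^2/2}$ and $\bar\tau_i:=\min\{\tau_i(c,u),\lceil\Lambda N\rceil\}$. Up to additive $o_P(1)$ terms,*
$$\Bigl|\frac{\sum_i\bar\tau_i}{KN}-uM\Bigr|\le\omega,\qquad
\frac{\sum_i(c-\theta_i)_+\bar\tau_i}{KN}\le u,\qquad
\frac{\#\{i:\tau_i>\lceil\Lambda N\rceil\}}K\le\omega.$$

### 4.4. The search for a given profile

The search maintains a *pool* of promising arms. The pool is a small fraction of all arms, so $\mathsf B$ can exploit it at negligible cost.

**Algorithm 1 (search with increasing tolerance).** The inputs are $c$, the function $L$, an integer $J\ge2$ and a cap $\Lambda$. Put $h:=b/J$ and $w_j:=\lfloor(1-h)L(jh)m\rfloor$.

1. Let $U_0$ consist of $\lceil\sqrt{mK}\rceil$ uniformly chosen arms.
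2. Perform passes $j=0,\ldots,J-1$, resuming each arm's test from one pass to the next. An arm outside $U_j$ is *open* while it has fewer than $\min\{\tau_i(c,(j+1)h),\lceil\Lambda N\rceil\}$ test pulls.
   - If $j=0$, probe until no arm is open.
   - If $j\ge1$, continue while at least $w_j$ arms are open. In each round, pull $w_j$ open arms and let $\mathsf B(U_j,m-w_j,T)$ choose the others.
   - Form $U_{j+1}$ by adding to $U_j$ every arm whose test with tolerance $(j+1)h$ has not stopped.
3. Run $\mathsf B(U_J,m,T)$ for the remaining rounds.

A *plan* is a policy that may use $K,m,T,a,A,A^-$, but not $\mathbf p$.

**Proposition 3.** *Every profile has a plan with the following property. Along every sequence of anchored instances converging to that profile, the plan eventually has cost at most $\kappa+3\eta$ with probability at least $1-7\sqrt\eta$.*

For finite $c_0$, the plan is Algorithm 1 with $c$ from Proposition 2. If $c_0=-\infty$, a single pass suffices.

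## 5. The Multi-Armed Policies and Their Regret Guarantees

### 5.1. Algorithm performance

**Theorem 1.** *Under (4),*
$$V(K,m,T)=(\kappa+o(1))\sqrt{mKT}.$$

**Remark 1.** The theorem also holds for arbitrary reward distributions on $[0,1]$. Replace each observed reward $x$ by an independent Bernoulli($x$) variable.

**Remark 2.** The maximum in (1) occurs at $z\approx3.92$. An asymptotically least favorable prior gives each arm mean $(1+\Delta)/2$ with probability $m/K$, and mean $(1-\Delta)/2$ otherwise, where $\Delta\approx1.40/\sqrt N$.

An oblivious adversary fixes a table $(x_{t,i})\in[0,1]^{T\times K}$ before play. Let $V^{\rm adv}(K,m,T)$ be the minimax expected regret relative to the best fixed set of $m$ arms, with the same feedback as before.

**Theorem 2.** *Under (4), $\liminf V^{\rm adv}/S\ge1/\sqrt2$. If also $T\log T=o(m)$, then*
$$V^{\rm adv}(K,m,T)=(1+o(1))\sqrt{mKT/2}.$$

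Both lower bounds follow from one inequality. Let $\alpha:=m/K\le1/3$. Make each arm *good* independently with probability $\alpha$, and *bad* otherwise. In round $t$, good and bad arms give independent Bernoulli rewards with means $(1+\Delta_t)/2$ and $(1-\Delta_t)/2$, where $0\le\Delta_t<1$.

**Proposition 4.** *Fix any policy, and let $mq_t$ be the expected number of bad arms in $A_t$. Its average regret against the $m$ arms with the highest means is at least $\sum_t\Delta_t(mq_t-\sqrt m/2)$. Moreover,*
$$q_t\ge\chi e^{-I_t},\qquad I_t:=\sum_{s<t}d_sq_s,\qquad
d_s:=\frac{\alpha\Delta_s}{1-2\alpha}\log\frac{1+\Delta_s}{1-\Delta_s},\tag{8}$$
*where $\chi$ depends only on $\alpha$ and tends to one as $\alpha\to0$.*

We also need to convert a bound in probability into a bound in expectation.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$ and $y\le1$. If some policy has cost at most $y$ with probability at least $1-\varepsilon$ for every $\mathbf p$, then $V/S\le y+11\sqrt\varepsilon+o(1)$.*

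### 5.2. Proof of Theorem 1

**Lower bound.** Fix $z>0$ and take $\Delta_t=\sqrt{z/(2N)}$. Then $d_t=d$ is constant and $dT\to z$. By (8),
$$e^{I_{t+1}}\ge e^{I_t}(1+dq_t)\ge e^{I_t}+d\chi.$$
Hence $\sum_tq_t\ge d^{-1}\log(1+\chi dT)$, and Proposition 4 gives
$$\liminf V/S\ge\sqrt{z/2}\,\frac{\log(1+z)}z.$$
Maximizing over $z$ gives $\kappa$.

**Reduction to finitely many plans.** Fix $\eta$. For each profile $x$, there is $\delta_x>0$ such that its plan satisfies the guarantee of Proposition 3 whenever the true profile is within $2\delta_x$ of $x$ and $\min\{m,K/m,N\}\ge1/\delta_x$. Otherwise, counterexamples with $\delta_x=1/n$ would form a sequence contradicting that proposition.

By compactness, finitely many balls with centers $x$ and radii $\delta_x$ cover all profiles. Let $\delta$ be the smallest of their radii.

**The policy.** Perform the anchoring stage and estimate the profile within $\delta$. Choose a ball containing the estimate, and run the plan of its center.

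By Lemmas 1 and 2 and the preceding step, the total cost is eventually at most $\kappa+5\eta$ with probability at least $1-8\sqrt\eta$, uniformly in $\mathbf p$. Lemma 4 yields
$$\limsup V/S\le\kappa+5\eta+11\sqrt8\,\eta^{1/4}.$$
Let $\eta\downarrow0$. ∎

### 5.3. Proof of Theorem 2

**Lower bound.** Fix $\varepsilon\in(0,1)$, and put $T':=\lfloor(1-\varepsilon)T\rfloor$ and $r_t:=1-t/T$. Take $\Delta_t=1/(\sqrt{2N}\,r_t)$ for $t\le T'$, and $\Delta_t=0$ afterward. Define
$$Q:=\frac1T\sum_{t\le T'}\frac{q_t}{r_t}.$$
Proposition 4 bounds the average regret, divided by $S$, below by $Q/\sqrt2-o(1)$.

Since $d_t=(1+o(1))/(Tr_t^2)$ for $t\le T'$, exchanging sums gives $T^{-1}\sum_{t\le T'}I_t\le(1+o(1))Q$. Also,
$$q_t/r_t\ge1+\log(q_t/r_t)\ge1+\log\chi-I_t-\log r_t.$$
Summing yields
$$(2+o(1))Q\ge\int_\varepsilon^1(1-\log r)\,dr-o(1).$$
The integral tends to $2$ as $\varepsilon\downarrow0$, which proves the lower bound.

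**The policy.** By independent rounding, we may assume that the table is binary. Put $y_{t,i}:=x_{t,i}-1/2\in\{\pm1/2\}$.

Fix $\varepsilon\in(0,1/4]$ and a constant $\bar z\ge1/\varepsilon$, to be chosen below. Terms written $O(\varepsilon)$ have absolute constants. Other asymptotic terms may depend on $\varepsilon$ and $\bar z$, but not on the table. Define
$$\vartheta:=\sqrt8,\qquad\underline z:=\varepsilon^6,\qquad\delta:=\sqrt N/T,\qquad m':=(1-2T^{-1/2}-N^{-2/3})m.$$
Thus $S=m/\delta$ and $\delta^2=\alpha/T$. For real $z$, let $z^*:=\max\{z,\varepsilon\sqrt\alpha\}$ and
$$q(z):=\frac{\alpha\varepsilon^2}{(z^*)^2},\qquad
\bar q(z):=\max\{q(z),\alpha N^{-2/3}\},\qquad
\psi(z):=\int_z^\infty q.$$
The function $\psi$ is convex and satisfies $\psi(z)\ge(-z)_+$.

Each arm has a score $u_{t,i}$ and is in one of three modes.

| Mode | Drift $g(z)$ | Score shift on entry |
|---|---|---|
| searching | $(\vartheta z^2-2z)/(8\varepsilon^2)$ | none |
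| accepted | $-\varepsilon$ | $+\varepsilon$ |
| retired | $-\varepsilon^{-3}$ | $-\bar z/2$ |

**Algorithm 2 (stopping against a common price).** All arms start searching, with independent scores whose density is proportional to $e^{-\vartheta u}$ on $(\underline z,\bar z)$. In round $t$:

1. Choose the price $\lambda_t\in T^{-2}\mathbb Z$ to minimize $m'\lambda+\sum_i\psi(u_{t,i}+\lambda)$. Call the minimum $\Psi_t$, and set $z_{t,i}:=u_{t,i}+\lambda_t$.
2. A searching arm becomes accepted if $z_{t,i}\le\underline z$, and retired if $z_{t,i}\ge\bar z$. These changes are permanent.
3. Request every arm independently with probability $\bar q(z_{t,i})$, and let $\xi_{t,i}$ indicate a request. Play the requested arms, completed arbitrarily to $m$ arms. If there are more than $m$ requests, play arbitrarily from then on.
4. Add $\zeta_{t,i}:=-\delta y_{t,i}\xi_{t,i}/\bar q(z_{t,i})-g(z_{t,i})/T$ to each score. Then add the entry shift if the arm has just changed mode.

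**Feasibility.** The price is within $T^{-2}$ of an unrestricted minimizer, at which $\sum_iq=m'$. Since $\log q$ is $O(\sqrt T)$-Lipschitz, we have $\sum_iq(z_{t,i})=m'(1+O(1/T))$.

The conditional mean number of requests is thus at most $(1-T^{-1/2})m$. By a Chernoff bound, the requests ever exceed $m$ with probability at most $Te^{-m/(3T)}=o(1/T)$. We may therefore analyze the process in which all requests are granted, at an error of $o(S)$.

Replacing the played set by the weights $q(z_{t,i})$ changes the expected centered reward by $O(mT(T^{-1/2}+N^{-2/3}))=o(S)$.

**Growth of the potential.** Drop the indices. We have
$$\frac{\delta}{\bar qz^*}=\frac{\sqrt q}{\varepsilon\sqrt T\,\bar q}\le\frac1{\varepsilon N^{1/6}}.$$
The drifts used are bounded, so $|\zeta|=o(z^*)$ uniformly. Conditionally on the past, $\mathbb E\zeta=-\delta y-g/T$ and $\mathbb E\zeta^2\le(1+o(1))\delta^2/(4q)$. As $\psi''\le2q/z^*$, Taylor's theorem gives
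$$\mathbb E[\psi(z+\zeta)-\psi(z)]\le\delta qy+\frac\alpha T\left[\frac{\varepsilon^2g}{(z^*)^2}+\frac{1+o(1)}{4z^*}\right].\tag{9}$$
For a searching arm, the bracket is $\vartheta/8+o(1)$. For a constant drift $g=-c$, it is at most $(1+o(1))/(64\varepsilon^2c)$. The remaining contributions per arm are as follows.

- Acceptance lowers the potential by at least $\psi(2\underline z)-\psi(2\underline z+\varepsilon)\ge\alpha\varepsilon^{-3}$. This pays for all later bracket terms of that arm.
- Retirement raises it by at most $\psi(\bar z/4)=\alpha O(\varepsilon)$. The later bracket terms also total $\alpha O(\varepsilon)$.
- Initially, $\mathbb E\psi(u_{1,i})=\alpha\varepsilon^2\mathbb E[1/u_{1,i}]=\alpha O(\varepsilon)$.

Reoptimizing the price can only lower the potential. Therefore
$$\mathbb E\Psi_{T+1}\le\delta\,\mathbb E\sum_{t,i}q(z_{t,i})y_{t,i}+m\bigl(\vartheta/8+O(\varepsilon)+o(1)\bigr).$$
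Let $\mathcal O$ be the best fixed set, and define $Y_{t,i}:=u_{t,i}+\delta\sum_{s<t}y_{s,i}$. The bound $\psi(z)\ge(-z)_+$ implies $\Psi_{T+1}\ge-(m'/m)\sum_{i\in\mathcal O}u_{T+1,i}$. Hence the regret $R$ satisfies
$$\frac RS\le\frac\vartheta8+\Bigl(\frac1m\sum_{i\in\mathcal O}\mathbb EY_{T+1,i}\Bigr)_++O(\varepsilon)+o(1).\tag{10}$$

**The stopped score.** Let $\sigma$ be the round in which an arm changes mode, with $\sigma=T+1$ if it never does. From then on, $Y$ is a martingale apart from the listed drift and shift. Thus
$$\mathbb EY_{T+1}\le2\varepsilon+\mathbb E[(Y_\sigma)_+;\text{not retired}]+\mathbb E(Y_\sigma-\bar z/2+\varepsilon^{-3})_+.\tag{11}$$
While the arm searches, an increment $\Delta Y$ has size $o(1)$, conditional mean $-g/T$, and conditional second moment $z^2/(4\varepsilon^2T)+o(1/T)$. Consequently,
$$\mathbb E[e^{\vartheta\Delta Y/2}\mid\text{past}]\le1+\frac1T\left(\frac{4\vartheta z-\vartheta^2z^2}{32\varepsilon^2}+o(1)\right)\le1+\frac1{\varepsilon^2T}.$$
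It follows that
$$\mathbb Ee^{\vartheta Y_\sigma/2}\le3e^{1/\varepsilon^2}.\tag{12}$$
This bound does not involve $\bar z$, so we can fix $\bar z$ to make the last term of (11) at most $\varepsilon$. The next lemma controls the middle term. It is the step that uses obliviousness.

**Lemma 5.** *Replace the prices by any deterministic sequence. Uniformly in that sequence and in the rewards,*
$$\mathbb P(Y_\sigma>v,\ \text{not retired})\le(1+O(\varepsilon)+o(1))e^{-\vartheta v}.$$

**Combining the bounds.** Each update changes a score by $O(N^{1/6})$, so eventually $|u_{t,i}|\le T^{3/2}$ for all $t$ and $i$. The condition on $\sum_iq$ then forces $|\lambda_t|\le T^2$. There are thus at most $(3T^4)^T$ price sequences.

Generate the requests from independent uniform variables, and fix $v$. For each fixed price sequence, the events in Lemma 5 are independent across arms. Consider the amount by which their frequency in $\mathcal O$ exceeds its mean. By Hoeffding's lemma, the expected maximum of this amount over all price sequences is at most
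$$\sqrt{T\log(3T^4)/(2m)}=o(1).$$
The bound of Lemma 5 therefore holds for the actual prices, on average over $\mathcal O$, up to an additive $o(1)$.

Integrate over $v\ge0$, using (12) for domination. By (10) and (11),
$$\limsup R/S\le\frac\vartheta8+\frac1\vartheta+O(\varepsilon)=\frac1{\sqrt2}+O(\varepsilon).$$
Let $\varepsilon\downarrow0$. ∎

## Appendix A. Proofs and auxiliary calculations

### A.1. The stopping rule and its calibration

**Proof of Proposition 1.** For $p>v$, Hoeffding's lemma shows that $e^{-8(p-v)(s_n-vn)}$ is a nonnegative supermartingale. Ville's inequality gives (a).

Under the conditions of (c), the event $\tau>n$ implies $s_n-pn>n(v-p)/2$, and Hoeffding's inequality applies. In particular, $\mathbb E\tau<\infty$ when $p<v$. Since $s_\tau-v\tau\in[-\beta-v,-\beta]$, Wald's identity gives (b). ∎

**Proof of Proposition 2.** By dominated convergence, $\mathcal T$ is continuous in $c>c_0$ and tends to zero as $c\to\infty$. Take $c=c_0+\eta$ if this gives $\mathcal T\le1$. Otherwise, take a larger $c$ with $\mathcal T=1$.

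The function $\ell:=-\log L$ is nonnegative and nondecreasing, and it is concave by Hölder's inequality. Since $\ell'=8H/L$, the ratio $H/L$ is nonincreasing.

Put $\lambda:=\ell(b)-\ell(0+)$. If $\lambda=0$, then $H=0$ and (3) is immediate. Otherwise, concavity gives $\ell(u)\ge\lambda u/b$, so
$$\int_0^b\frac{du}{L(u)}\ge\frac{b(e^\lambda-1)}\lambda.$$
Taking $z=e^\lambda-1$ in (1) shows that $\lambda^2\le8b^2(e^\lambda-1)$. Therefore
$$M\int_0^b\frac HL=\frac{M\lambda}8\le b\,\mathcal T.$$
Finally, $H(b)\le1/(8eb)\le b$, because $8b^2=2\kappa^2>1/e$. These two bounds give (3). ∎

### A.2. Anchoring, estimation, and test lengths

**Proof of Lemma 1.** The run of $\mathsf B$ has expected cost at most $3\eta^2+o(1)$. Also, $\mathbb E\sqrt N(\Phi_m-p(A))\le3m/\eta^2$. By Markov's inequality, its cost is at most $\eta$ and the first part of (5) holds, except with probability $6\eta+o(1)$. On this event, the next $n_1=o(T)$ rounds cost $o(1)$.

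Each summand in the second part of (5) is at most $\sqrt N|\hat p_i-p_i|$, where $\hat p_i$ is the sample mean. Its expectation is at most $\frac12\sqrt{N/n_1}\le(m/K)^{1/4}$. Markov's inequality completes the proof. ∎

**Proof of Lemma 2.** The upper tail functions of the profile are
$$F_k(c):=\min\{1,\#\{i:\theta_i>c\}/k\},\qquad k\in\{K,m\}.$$
Fix $\xi\in(0,1)$ and put $u:=\xi^{-2}$. For each such $k$ and each $c\in\xi\mathbb Z\cap[-1/\xi,1/\xi]$, sample the arms independently with probability $\sqrt m/k$. Probe their tests $\tau_i(c,u)$, capped at $n_1$ pulls. Abandon the batch if it reaches $m^{-1/4}KN$ pulls.

Let $Y$ count the sampled arms with $\tau_i>n_1$. Set $\hat F_k(c):=1$ after abandonment, and $\hat F_k(c):=\min\{1,Y/\sqrt m\}$ otherwise.

Each batch lasts $o(T)$ rounds. By (6) and (7), its expected cost is at most $o(1)+(u+1)/\sqrt m$. Since $n_1/N\ge\sqrt{K/m}$, (6) also gives
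$$(1-e^{-8/\xi})\frac{\#\{\theta_i>c+\xi\}}k\le\frac{\mathbb EY}{\sqrt m}\le\frac{\#\{\theta_i>c-\xi\}}k+\frac Kme^{-\xi^2\sqrt{K/m}/2}.$$
The last term vanishes, and $\operatorname{Var}Y\le\mathbb EY$.

If $F_k(c-\xi)<1$, the expected number of pulls is at most
$$\sqrt m\,n_1+\frac{KN(u+1)}{\xi\sqrt m}=O(KN/\sqrt m).$$
Abandonment then has probability $O(m^{-1/4})$. Chebyshev's inequality now shows that, with probability tending to one,
$$F_k(c+\xi)-\xi\le\hat F_k(c)\le F_k(c-\xi)+\xi$$
at every grid point. Output any profile satisfying these inequalities. For sufficiently small $\xi$, any two such profiles are within distance $\delta$. ∎

**Proof of Lemma 3.** Only $o(K)$ arms have $\theta_i>c-\xi$, and they contribute $o(1)$ to each expression. For the other arms, (6) gives
$$\mathbb P(\tau_i>\lceil\Lambda N\rceil)\le\omega,\qquad\mathbb E(\tau_i-\bar\tau_i)\le\omega N.$$
The sum of $1/(c-\theta_i)$ over these arms, divided by $K$, tends to $M$. The second line of (6) therefore proves all three statements for the expectations of the sums.

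The summands are independent and have bounded second moments after normalization. This is immediate for the first and third sums. For the second, (6) gives $\mathbb P((c-\theta_i)\tau_i/N>y)\le e^{-y\xi/4}$ whenever $\theta_i\le c-\xi$ and $y\ge4u+4$. Chebyshev's inequality completes the proof. ∎

### A.3. Cost of the search

**Proof of Proposition 3.** We may assume that some sequence of anchored instances converges to the profile. Let $\mathcal O$ be the set of $m$ best arms.

Pair $\mathcal O$ with $A$ in order of their true means. By (5), the partners of $A^-$ satisfy $\sum(\theta_i)_+\le(G+1)m$. Hence $\rho([-\infty,y])\ge\eta-(G+1)/y$ for $y>0$, and $\rho(\{\infty\})<1$. If $y<c_0$, a positive fraction of all arms have $\theta_i>y$, so eventually every arm of $\mathcal O$ does. It follows that $c_0<\infty$.

*Case 1: $c_0$ is finite.* Run Algorithm 1 with $c$ from Proposition 2. Apply Lemma 3 with $\xi=\eta/2$. Write $x_i:=\theta_i-c$ and $d:=c-c_0+\eta$.

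*Step 1: lengths of the passes.* At most $|U_0|+Jm=o(K)$ arms enter the pool before reaching the cap. Their omitted test pulls number $o(KN)$. Thus $|U_J|/K\le\omega+o_P(1)$.

If pass $j$, run to completion, takes $s_jT$ rounds, then
$$s_0\le\frac{hM+\omega}\eta+o_P(1),\qquad
\Bigl|s_j-\frac{hM}{(1-h)L(jh)}\Bigr|\le\frac{2\omega}{(1-h)L(b)}+o_P(1)\quad(1\le j<J).$$
The final phase occupies a fraction $s_J\le(1-\sum_{1\le j<J}s_j)_+$ of the horizon. Put $w_J:=0$.

*Step 2: value of the pool.* Fix $1\le j\le J$. Every arm with $\tau_i(c,jh)=\infty$ belongs to $U_j$. By (6) and independent thinning, there is a set $W_j\subseteq\mathcal O\cap U_j$ containing each $i\in\mathcal O$ independently with probability $1-e^{-8jh(x_i)_+}$. The law of large numbers gives
$$\frac{|W_j|}m=1-L(jh)+o_P(1),\qquad
\frac1m\sum_{i\in\mathcal O\setminus W_j}(x_i)_+=H(jh)+o_P(1).$$
For the second limit, the variances are bounded by $\sup_{x\ge0}x^2e^{-8hx}$.

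With probability tending to one, $|W_j|\le m-w_j$. Also, $U_0$ then contains at least $m$ arms with $x_i\ge-d$, since $c_0\in\operatorname{supp}\nu$ and $|U_0|/m\to\infty$. Use these arms to complete $W_j$ to size $m-w_j$.

The best $m-w_j$ arms of $U_j$ therefore have a sum of $x_i$ at most $m(H(jh)+hd+o_P(1))$ below $\sum_{\mathcal O}x_i$ when $j<J$. For $j=J$, the corresponding bound is $m(H(b)+d+o_P(1))$.

*Step 3: total cost.* The regret of a round is $N^{-1/2}(\sum_{\mathcal O}x_i-\sum_{A_t}x_i)$. By Lemma 3, all test pulls together contribute at most $b+o_P(1)$ to the cost. Using (7) for pass zero, the total cost is at most
$$b+s_0(G+1+|c|)+\sum_{j=1}^{J-1}s_j\bigl(H(jh)+hd\bigr)+s_J\bigl(H(b)+d\bigr)+Z+o_P(1).$$
Here $Z\ge0$ is the regret of the runs of $\mathsf B$ within their pools, divided by $S$. Given the pools, its expectation is at most $3J\sqrt\omega+o_P(1)$.

Insert the bounds from Step 1, and let first $\Lambda\to\infty$ and then $J\to\infty$. The sum $\sum_{1\le j<J}s_j$ tends to $\mathcal T$. Since $H/L$ is nonincreasing, its right Riemann sums are at most its integral. By Proposition 2, the deterministic terms have upper limit at most
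$$2b+(1-\mathcal T)d\le\kappa+2\eta.$$
Fix $J$ and then $\Lambda$ so that these terms are below $\kappa+5\eta/2$ and $3J\sqrt\omega<\eta^2/4$. The choices depend only on $\eta$ and the limiting profile. Markov's inequality for $Z$ proves the claim.

*Case 2: $c_0=-\infty$.* Probe every arm with $c=-\eta^{-2}$, $u=\eta$ and cap $\lceil N\rceil$. Here $M=0$, and $\xi$ in Lemma 3 may be arbitrarily large. The tests therefore take $o_P(T)$ rounds and cost at most $\eta+o_P(1)$. Let $U$ consist of $A$ and all arms that have not stopped. Then $|U|=o_P(K)$.

Put $D:=\sqrt N(\Phi_{m-w}-\Phi_{m-w}(U))/m$. Replacing missing best arms by members of $A\setminus A^-$ gives, by (5) and (6),
$$\mathbb ED\le\sup_{\theta\ge0}\theta e^{-8\eta(\theta+\eta^{-2})}+o(1)\le\eta+o(1).$$

Next run $\mathsf B(U,m-w,t_0)$, completing each selection with unused members of $A$. Any $w$ members of $A$ have total mean at least $p(A)-\Phi_{m-w}$. This stage therefore costs at most $\eta^4(G+D)+o_P(1)$. Its selection $A'$ in a random round is within $o_P(m/\sqrt N)$ of $\Phi_{m-w}(U)$.

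Finally, play $A'$ together with $\mathsf B([K]\setminus A',w,T)$. Since $\Phi_w([K]\setminus A')\ge\Phi_m-\Phi_{m-w}$, this costs at most $D+Z+o_P(1)$, where $Z\ge0$ and $\mathbb EZ\le3\sqrt\eta+o(1)$.

The total is at most $2\eta+2D+Z+o_P(1)$. Markov's inequality eventually gives $\mathbb P(2D+Z>1/2)\le6.5\sqrt\eta$. As $2\eta+1/2<\kappa$, the claim follows. ∎

### A.4. The information inequality

**Proof of Proposition 4.** Let $B$ be the number of good arms. The regret of round $t$ is $\Delta_t$ times the difference between the number of bad arms played and $(m-B)_+$. Since $\mathbb E(m-B)_+\le\sqrt m/2$, the regret bound follows.

Choose an arm $i$ uniformly and independently. Let $\mathbb P_0$ and $\mathbb P_1$ condition on its being bad and good, respectively. Put $\alpha':=\alpha/(1-\alpha)$. By the definition of $q_t$, we have $\mathbb P_0(i\in A_t)=\alpha'q_t$. Since $\mathbb P(i\in A_t)=\alpha$, it follows that $\mathbb P_1(i\in A_t)=1-q_t$.

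The index $i$ and the other arms' types have the same law under both measures. Write $\operatorname{kl}$ for Bernoulli relative entropy. The chain rule and data processing give
$$\operatorname{kl}(\alpha'q_t,1-q_t)\le\sum_{s<t}\alpha'q_s\Delta_s\log\frac{1+\Delta_s}{1-\Delta_s}.$$
The left side is at least $(1-\alpha')\log(1/q_t)-\mathsf h(\alpha')$, where $\mathsf h$ is binary entropy. This proves (8) with $\chi=\exp(-\mathsf h(\alpha')/(1-\alpha'))$. ∎

### A.5. From probability to expectation

**Proof of Lemma 4.** Run $\mathsf B([K],m,\lceil\varepsilon T\rceil)$, at expected cost at most $3\sqrt\varepsilon+o(1)$. Let $\hat\Phi$ be its average total reward per round. The reward noise in $T\hat\Phi$ has standard deviation $O(\sqrt{mT/\varepsilon})=o(S)$. Hence
$$T\,\mathbb E(\Phi_m-\hat\Phi)_+\le3S/\sqrt\varepsilon+o(S),\qquad T\,\mathbb E(\hat\Phi-\Phi_m)_+=o(S).$$

Now start the given policy. If its reward in its first $t$ rounds ever falls below $t\hat\Phi-2S$, switch to $\mathsf B([K],m,T)$.

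For the uninterrupted run, let $E$ be the event that its cost exceeds $y$, and let $Z$ be its largest absolute cumulative reward noise. The event $E$ is independent of $\hat\Phi$. Doob's inequality gives $\mathbb EZ\le\sqrt{mT}=o(S)$.

Outside $E$, a switch requires $Z+T(\hat\Phi-\Phi_m)_+>S$, which has probability $o(1)$. On $E$, the regret up to the switch is at most
$$T(\Phi_m-\hat\Phi)_++2S+Z+m.$$
The expected cost after a switch is at most $3$. The total expected cost is therefore at most
$$3\sqrt\varepsilon+y+\varepsilon(3/\sqrt\varepsilon+2+3)+o(1)\le y+11\sqrt\varepsilon+o(1).\qquad∎$$

### A.6. Preservation of the exponential density

**Proof of Lemma 5.** The sequence $X_t:=\delta\sum_{s<t}y_s-\lambda_t$ is deterministic, and $Y_t=z_t+X_t$. While the arm searches, the increment of $Y$ is
$$d_0(z)=\delta y_t-g(z)/T\quad\text{or}\quad d_1(z)=d_0(z)-\delta y_t/q(z),$$
with probabilities $1-q(z)$ and $q(z)$. Extend these formulas to $[\underline z/2,2\bar z]$. On this interval, together with their derivatives of each fixed order,
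$$d_0=O(\delta),\qquad d_1=O(N^{-1/2}),\qquad q=O(\alpha).$$
In particular, both maps $z\mapsto z+d_j(z)$ are eventually increasing.

If $d$ and its derivatives are $O(s)$, the change-of-variables formula and Taylor's theorem show that $z\mapsto z+d(z)$ sends a smooth density $F$ to
$$F-(dF)'+\tfrac12(d^2F)''+O(s^3\|F\|_{C^3}).$$
Apply this to $(1-q)f$ and $qf$, where $f(z)=e^{-\vartheta z}$. The mean increment is $-g/T$, and its second moment is $z^2/(4\varepsilon^2T)+O(\delta^2)$. Near $[\underline z,\bar z]$, the resulting density is
$$f+\frac1T\left[gf+\Bigl(\frac{z^2f}{8\varepsilon^2}\Bigr)'\right]'+O(\delta^2+\alpha N^{-3/2}).$$
The bracket vanishes by the definition of $g$, and the error is $o(1/T)$ uniformly.

Restricting the incoming density to $(\underline z,\bar z)$ only decreases the outgoing density. A translation by $X_t$ multiplies both exponential densities by the same constant. Induction over at most $T$ rounds therefore shows that, on $\{\sigma\ge t\}$, the density of $Y_t$ at $v$ is at most
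$$(1+O(\varepsilon)+o(1))\,\vartheta e^{-\vartheta v}.$$

Fix $v$. Let $t^*$ be the first $t\le T$ with $X_t>v-\underline z$, and set $t^*=T+1$ if there is none. This time is deterministic.

Suppose that $Y_\sigma>v$ and the arm is not retired. Either $\sigma=T+1$, or $z_\sigma\le\underline z$ and thus $X_\sigma>v-\underline z$. In both cases, $\sigma\ge t^*$. If $\sigma=t^*$, then $Y_{t^*}>v$. If $\sigma>t^*$, then $z_{t^*}>\underline z$, and again $Y_{t^*}>v$.

The event in the lemma is therefore contained in $\{\sigma\ge t^*,\ Y_{t^*}>v\}$. Integrating the density bound at time $t^*$ proves the claim. ∎
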